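# Convergence of Traffic Equilibria under Approximations Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when the equilibrium travel times of a traffic network are all recovered from those of approximating problems. Demands and capacities are fixed, and the approximating arc costs, which may be set-valued, converge uniformly. The main result is that no algorithm decides whether the sets of travel times converge under all approximations that preserve the dependence pattern of the costs and their monotonicity in each arc's own flow. This holds for uncapacitated series-parallel networks with one origin-destination pair and affine costs with nonnegative coefficients, each involving at most one other arc. The proof constructs equilibria whose survival is governed by the word problem of a knot group. With arc capacities and general affine costs, the question is undecidable for unrestricted uniform approximations as well. For continuous, separable, nondecreasing costs, with or without capacities, we determine exactly which equilibrium costs survive every approximation.

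**Keywords** Traffic networks · variational inequalities · set-valued costs · arc capacity constraints · Painlevé-Kuratowski convergence · undecidability · knot groups

**Mathematics Subject Classification** 49J40 · 49J53 · 90B20 · 90C31 · 03D35 · 57K45

## 1 Introduction

The costs of a traffic model are fitted or simplified, so the equilibria that one computes belong to an approximating problem. Two questions arise. Are limits of such equilibria again equilibria? Does the approximation miss any equilibrium behavior of the original problem? The equilibrium concept is due to Wardrop [22]. Smith [19] and Dafermos [5] expressed it as a variational inequality, which allows the cost of an arc to depend on other arcs. A standard instance is a priority junction, where a major road delays a minor one but not conversely; see [13]. Equilibria under arc capacities, defined through saturated paths, are studied in [4,15]. Diem and Khanh [8] treated the first question in great generality. From epi/hypo- or lopsided convergence of associated bifunctions, they obtained outer-limit inclusions for set-valued quasi-variational inequalities and capacitated networks. They also proposed seeking approximation results stated directly in terms of the data. For the second question, sufficient conditions are known under monotonicity or regularity assumptions [6,16,18]. The natural goal is a necessary and sufficient condition that can be checked on the data.

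There is reason to expect one. Under arbitrary continuous perturbations, survival of a component of fixed points is governed by its index [17]; see also [11]. Franek and Krčál [9] showed that robust solvability of piecewise linear systems is decidable when there are as many equations as dimensions. Using [3], they also proved undecidability for sufficiently underdetermined systems. In finite games, a component of index zero can survive all payoff perturbations [12], but those perturbations have finitely many parameters, so survival is decidable by Tarski's theorem [20].

We show that for traffic networks such a condition exists when costs are separable, and cannot exist once priority junctions are allowed. Throughout, only the costs are approximated, and they converge uniformly.

- The main result, Theorem 4.1, turns each word in a certain group into an uncapacitated series-parallel network with affine costs and priority junctions. Its equilibrium travel times are exactly 1 and 2. If the word is nontrivial, both values survive, at a linear rate, every approximation that keeps the dependence pattern and own-flow monotonicity of the costs. If it is trivial, arbitrarily small polynomial perturbations of this kind remove the value 2. Hence convergence is undecidable. Moreover, the least perturbation that removes the slow equilibria cannot be estimated within any fixed factor (Corollary 4.1).
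- With arc capacities and general affine costs, convergence is undecidable without any structural restriction on the approximations (Theorem 5.1).
- For continuous, separable, nondecreasing costs, Theorem 3.1 identifies the equilibrium costs that survive all approximations, and gives one approximation that removes all the others.

Theorem 5.1 adapts the idea of [9] that robust solvability encodes an extension problem. Theorem 4.1 needs a different mechanism. It concerns a square system, the relevant degree is zero, and the equilibria are protected by the nonabelian fundamental group of a knot complement. We use the knots of González-Acuña, Gordon and Simon [10], Kolmogorov's superposition theorem [14], and the familiar simulation of arithmetic gates by equilibrium conditions [7]. We know of no earlier undecidability result for the stability of static traffic equilibria.

Section 2 fixes the model. Separable costs are treated in Sect. 3, priority junctions in Sect. 4, and capacitated networks with interacting costs in Sect. 5. Section 6 lists what remains open.

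## 2 Preliminaries

We write $\mathrm{Li}_k$, $\mathrm{Ls}_k$ and $\mathrm{Lim}_k$ for inner, outer and Painlevé-Kuratowski limits of sets. For $a\le b$, put $[s]_a^b:=\max\{a,\min\{s,b\}\}$ and $[s]:=[s]_0^1$.

A *network* is a finite directed graph with arc set $L$, capacities $c_\ell\in(0,+\infty]$, and a set $W$ of origin-destination (O/D) pairs with demands $d_w>0$. One pair $w_0$ is marked. Let $P_w$ be the set of all simple paths joining $w$. A path flow $H\ge0$ induces the arc flows $v_\ell(H):=\sum_{p\ni\ell}H_p$. The feasible set

$$K:=\Big\{H\ge 0 \;\Big|\; \sum_{p\in P_w}H_p=d_w\ \ \forall w\in W,\quad v_\ell(H)\le c_\ell\ \ \forall \ell\in L\Big\}$$

is assumed nonempty. An arc is *saturated* if $v_\ell(H)=c_\ell$, and a path is saturated if one of its arcs is.

Let $B:=[0,\sum_w d_w]^L$. A *cost map* is an upper semicontinuous map $\mathcal T:B\rightrightarrows\mathbb R^L$ with nonempty compact convex values. For $\tau\in\mathbb R^L$, put $\tau(p):=\sum_{\ell\in p}\tau_\ell$.

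**Definition 2.1** (equilibria and travel times) A pair $(H,\tau)$ with $H\in K$ and $\tau\in\mathcal T(v(H))$ is an *equilibrium* if $\tau(j)\le\tau(p)$ whenever $j,p\in P_w$, $H_j>0$, and $p$ is not saturated. Its *travel time* is $\lambda(\tau):=\min_{p\in P_{w_0}}\tau(p)$. The set of equilibrium cost vectors $\tau$ is denoted by $\mathcal E(\mathcal T)$, and $\Lambda(\mathcal T):=\lambda(\mathcal E(\mathcal T))$.

This is the equilibrium of [8, Definition 5.3(ii)] with $\varepsilon=0$ and fixed demands. By Kakutani's theorem, the variational inequality

$$\text{find } H\in K,\ \tau\in\mathcal T(v(H)) \text{ with } \langle\tau,v(H')-v(H)\rangle\ge0\quad\forall H'\in K \tag{1}$$

is solvable, and remains so if $K$ is replaced by a nonempty compact convex subset. Each solution of (1) is an equilibrium, because a little flow can be moved from any used path to any unsaturated path of the same pair. Without capacities, the converse also holds.

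**Definition 2.2** (approximations and stability) Let $t:B\to\mathbb R^L$ be continuous, and put

$$\|\mathcal T-t\|:=\sup\{|\tau-t(v)|_\infty \mid v\in B,\ \tau\in\mathcal T(v)\}.$$

(i) An *approximation* of $t$ is a sequence of cost maps with $\|\mathcal T^k-t\|\to0$.

(ii) $\mathcal T$ is *compatible* with $t$ if $\mathcal T(v)=\prod_\ell\mathcal T_\ell(v)$, where $\mathcal T_\ell$ depends only on $v_\ell$ and the variables on which $t_\ell$ depends, and is nondecreasing in $v_\ell$. The latter means that $\max\mathcal T_\ell(v)\le\min\mathcal T_\ell(v')$ if $v'$ arises from $v$ by increasing $v_\ell$.

(iii) $t$ is *stable* if $\mathrm{Lim}_k\Lambda(\mathcal T^k)=\Lambda(t)$ for every approximation. It is *compatibly stable* if this holds for every approximation by compatible maps.

For an approximation, the bifunctions $\max_{\tau\in\mathcal T^k(v(H))}\langle\tau,v(H')-v(H)\rangle$ converge uniformly on $K\times K$ to a continuous limit. So their negatives converge in the epi/hypo and lopsided senses used in [8]. Since being used and being unsaturated are open conditions on a flow, we always have

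$$\mathrm{Ls}_k\,\mathcal E(\mathcal T^k)\subset\mathcal E(t),\qquad \mathrm{Ls}_k\,\Lambda(\mathcal T^k)\subset\Lambda(t). \tag{2}$$

Stability is therefore a question about inner limits.

## 3 Approximations of Networks with Separable Costs

In this section, each $t_\ell$ is a continuous nondecreasing function of $v_\ell$ alone.

**Definition 3.1** (firm equilibria) Let $H\in K$ and $\tau=t(v(H))$. The flow $H$ is *firm* if there is a set $S$ of saturated arcs with the following property. Whenever $j,p\in P_w$, $H_j>0$ and $p$ avoids $S$, one has $\tau(j)\le\tau(p)$, with strict inequality if $j$ meets $S$. The set of cost vectors of firm flows is denoted by $\mathcal E^\circ$.

A firm flow is an equilibrium, since unsaturated paths avoid $S$.

**Theorem 3.1** (surviving equilibria for separable nondecreasing costs)

(i) *Every approximation of $t$ satisfies $\mathrm{cl}\,\mathcal E^\circ\subset\mathrm{Li}_k\,\mathcal E(\mathcal T^k)$.*

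(ii) *Some approximation by continuous, separable, nondecreasing costs $t^k$ satisfies $\mathrm{Lim}_k\,\mathcal E(t^k)=\mathrm{cl}\,\mathcal E^\circ$.*

*Proof* (i) Let $H$ be firm with set $S$, and put $v:=v(H)$ and $\tau:=t(v)$. Let $K_S$ consist of the feasible flows that agree with $H$ on all paths meeting $S$. Among the paths avoiding $S$, the flow $H$ uses only cheapest ones. Hence it solves (1) for $t$ on $K_S$.

Let $(H^k,\tau^k)$ solve (1) for $\mathcal T^k$ on $K_S$, and put $v^k:=v(H^k)$. Adding the two variational inequalities gives $\langle\tau^k-\tau,v^k-v\rangle\le0$, so

$$\limsup_k\sum_\ell\big(t_\ell(v^k_\ell)-t_\ell(v_\ell)\big)(v^k_\ell-v_\ell)\le0.$$

All terms are nonnegative. Thus every cluster point $v^*$ of $v^k$ has $t(v^*)=\tau$, and $\tau^k\to\tau$.

It remains to check that $(H^k,\tau^k)$ is an equilibrium for large $k$. Let $j,p\in P_w$, with $j$ used and $p$ unsaturated in $H^k$. The arcs of $S$ are still saturated, so $p$ avoids $S$. If $j$ also avoids $S$, a small shift from $j$ to $p$ stays in $K_S$, whence $\tau^k(j)\le\tau^k(p)$. If $j$ meets $S$, then $H_j=H^k_j>0$. So $\tau(j)<\tau(p)$, and this inequality persists for large $k$.

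(ii) We use a penalty near capacity, as is classical, but keep its height small. On each capacitated arc, add to $t_\ell$ the surcharge $\varepsilon[(v_\ell-c_\ell+\delta)/\delta]$. Fix $\varepsilon>0$ and let $\delta\to0$. Take any sequence of corresponding equilibrium flows converging to some $H$. After passing to a subsequence, their surcharges converge to some $\pi\in[0,\varepsilon]^L$.

Put $S:=\{\ell\mid\pi_\ell>0\}$ and $\tau:=t(v(H))$. The arcs of $S$ are saturated in $H$. A path $p\in P_w$ avoiding $S$ eventually has all surcharges below $\varepsilon$, so it is eventually unsaturated. For $j\in P_w$ with $H_j>0$, passing to the limit gives $\tau(j)+\pi(j)\le\tau(p)$. Thus $H$ is firm.

By compactness, for $\varepsilon=1/k$ we can choose $\delta$ so that every equilibrium flow lies within $1/k$ of a firm flow. The resulting costs $t^k$ satisfy $\mathrm{Ls}_k\,\mathcal E(t^k)\subset\mathrm{cl}\,\mathcal E^\circ$, and (i) completes the proof. □

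**Corollary 3.1** (a criterion in terms of the data) *For continuous, separable, nondecreasing costs, stability and compatible stability are both equivalent to $\lambda(\mathrm{cl}\,\mathcal E^\circ)=\Lambda(t)$. This equality always holds without capacities. It is decidable when the costs are polynomials and all data are rational.*

*Proof* The equivalence follows from Theorem 3.1 and (2). Without capacities, each equilibrium is firm with $S=\emptyset$. For polynomial costs, the equality is a first-order sentence over the reals, so [20] applies. □

*Example 3.1* (instability caused by a capacity) A demand of 2 can use a direct arc of cost 1, or an arc of capacity 1 and cost 0 followed by one of two parallel arcs. The first of these has flow $a$ and cost $a$, and the second has cost 1. The equilibria are the flows that saturate the capacitated arc, so $\Lambda(t)=[0,1]$. Only $a=1$ is firm. Hence only the travel time 1 survives every approximation.

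## 4 Approximations of Networks with Priority Junctions

We now drop the capacities and allow a simple interaction between arcs.

**Definition 4.1** (priority costs) Fix pairwise disjoint ordered pairs $(\ell,\ell')$ of distinct arcs, called *junctions*, with *minor arc* $\ell$ and *major arc* $\ell'$. A *priority cost* has the form $t_\ell(v)=a_\ell v_\ell+b_\ell v_{\ell'}+e_\ell$ with $b_\ell>0$ on minor arcs, and $t_\ell(v)=a_\ell v_\ell+e_\ell$ on all other arcs. All coefficients are nonnegative rationals.

### 4.1 Topological Tools

We need three published facts.

(F1) There is a finitely presented group with unsolvable word problem (Novikov and Boone; see [2]).

(F2) Every finitely presented group embeds in a finitely presented perfect group. Every finitely presented group also embeds in $\pi_1(S^5\setminus Z)$ for some locally flat piecewise linear 3-sphere $Z\subset S^5$ [10, Proposition 3.1 and Theorem 3.3].

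(F3) There are continuous functions $\varphi_{\nu m}:[0,1]\to\mathbb R$ such that every continuous function on $Q:=[0,1]^2$ equals $\sum_{\nu=1}^5\chi_\nu(\varphi_{\nu1}(x_1)+\varphi_{\nu2}(x_2))$ for suitable continuous $\chi_\nu$ [14].

Using (F1) and (F2), fix a finitely presented perfect group $G$ with unsolvable word problem, and a knot $Z$ whose group contains $G$. Removing a point from $S^5$ does not change this group, so we may assume $Z\subset(0,1)^5\subset\mathbb R^5$. The knot has a normal disc bundle [21], necessarily trivial over $S^3$. Thus it has a closed neighborhood $N\subset(0,1)^5$, which we identify with $S^3\times\mathbb D$. Here $\mathbb D\subset\mathbb R^2=\mathbb C$ is the closed unit disc and $Z=S^3\times\{0\}$.

Represent the generators of $G$ by polygonal loops in $(0,1)^5\setminus N$ with rational vertices and a common base point $p$. By general position, we may assume that their union $\Omega$ is an embedded wedge of circles.

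**Lemma 4.1** (two equations for the knot) *There is a continuous map $h^0:\mathbb R^5\to\mathbb D$ that equals the projection to $\mathbb D$ on $N$, has modulus 1 outside $\mathrm{int}\,N$, and equals $(3/5,4/5)$ on $\Omega$.*

*Proof* Put $E:=S^5\setminus\mathrm{int}\,N$. Since $H^1(N)=H^2(S^5)=0$, the Mayer-Vietoris sequence shows that $H^1(E)\to H^1(\partial N)$ is onto. Maps to $S^1$ are classified by integral $H^1$, so the projection $\partial N\to S^1$ extends over $E$. This gives a map $\tilde h$ with the first two properties.

The homomorphism $\pi_1(\Omega)\to\mathbb Z$ induced by $\tilde h$ factors through the perfect group $G$, so it vanishes. Hence $\tilde h=\frac{3+4\mathrm i}{5}e^{\mathrm i\theta}$ on $\Omega$ for a continuous real function $\theta$. By Tietze's theorem, extend $\theta$ to $\mathbb R^5$ with $\theta=0$ on $N$. Take $h^0:=e^{-\mathrm i\theta}\tilde h$. □

Call a map *elementary* if its components are built from the coordinates by rational affine operations and maxima. Such maps are uniformly dense in the continuous maps on a cube, by the lattice form of the Stone-Weierstrass theorem. Fix an elementary map $h=(h_1,h_2)$ with

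$$|h-h^0|\le 1/20\quad\text{on }[-2,3]^5. \tag{3}$$

Then $h_1,h_2>1/2$ on $\Omega$. Also, $h$ has a zero in $N$: for any $\sigma\in S^3$, apply Brouwer's theorem to $\zeta\mapsto\zeta-h(\sigma,\zeta)$ on $\mathbb D$.

Given a word $\omega$ in the generators of $G$ and their inverses, let $\gamma:[0,1]\to\Omega$ be a piecewise linear path with rational data that spells $\omega$ on $[1/3,2/3]$ and equals $p$ elsewhere. For $x\in Q$, $z\in\mathbb R^5$ and $\mu=1,\dots,5$, define

$$\rho(x):=\max\{0,3x_2-1\},\qquad \kappa(x):=3\min\{x_1,1-x_1,x_2,1-x_2\},$$

$$\Gamma_\mu(x):=[\gamma_\mu(x_1)]_{p_\mu-\rho(x)}^{p_\mu+\rho(x)},\qquad Y_\mu(x,z):=[z_\mu]_{\Gamma_\mu(x)-\kappa(x)}^{\Gamma_\mu(x)+\kappa(x)}.$$

These maps are elementary and computable from $\omega$. The values of $\Gamma$ lie in $[0,1]^5$, and those of $Y$ lie in $[-2,3]^5$.

Let $Q':=[1/3,2/3]^2$. Outside $\mathrm{int}\,Q'$, we have $\Gamma(x)=\gamma(x_1)$ if $x_2\ge2/3$, and $\Gamma(x)=p$ otherwise. So $\Gamma$ maps this region into $\Omega$ and spells $\omega$ on both $\partial Q$ and $\partial Q'$. Moreover,

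$$Y(x,z)=\Gamma(x)\ \text{ if } x\in\partial Q \text{ or } z=\Gamma(x),\qquad Y(x,z)=z\ \text{ if } (x,z)\in Q'\times[0,1]^5. \tag{4}$$

**Lemma 4.2** (zeros forced by a word)

(i) *Let $\omega\ne1$ in $G$. If $z:Q\to\mathbb R^5$ and $\phi:Q\to\mathbb R^2$ are continuous and $|\phi(x)-h(Y(x,z(x)))|\le1/5$ on $Q$, then $\phi$ has a zero.*

(ii) *Let $\omega=1$ in $G$. Then there is a continuous $z:Q\to[0,1]^5$ with $|h(Y(x,z(x)))|\ge19/20$ on $Q$.*

*Proof* (i) Put $g(x):=Y(x,z(x))$ and $e:=\phi-h^0\circ g$. By (3), $|e|\le1/4$. Define $\tilde g(x):=g(x)$ if $g(x)\notin\mathrm{int}\,N$, and

$$\tilde g(x):=\big(\sigma,\ \zeta+\min\{1,2-2|\zeta|\}\,e(x)\big)\quad\text{if } g(x)=(\sigma,\zeta)\in N.$$

The second component has modulus at most $|\zeta|+(1-|\zeta|)/2\le1$, and the two formulas agree when $|\zeta|=1$. So $\tilde g$ is well defined and continuous.

If $|\zeta|\le1/2$, this second component equals $\phi(x)$. If $|\zeta|\ge1/2$, its modulus is at least $1/4$. Hence, if $\phi$ had no zero, $\tilde g$ would map $Q$ into $\mathbb R^5\setminus Z$. By (4), $\tilde g=\Gamma$ on $\partial Q$. The loop $\gamma$ would then be null-homotopic in the knot complement, contrary to $\omega\ne1$.

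(ii) The space $\mathbb R^5\setminus Z$ retracts onto $[0,1]^5\setminus\mathrm{int}\,N$: push radially in $\mathbb D$, and then project onto the cube. Since $\omega=1$, the map $\Gamma|_{\partial Q'}$ therefore extends to a map $z:Q'\to[0,1]^5\setminus\mathrm{int}\,N$. Put $z:=\Gamma$ on $Q\setminus Q'$. By (4), $Y(x,z(x))=z(x)\notin\mathrm{int}\,N$ for all $x\in Q$, and (3) gives the claim. □

**Lemma 4.3** (bounded superposition) *There is an integer $R\ge1$ such that every continuous $z:Q\to[0,1]^5$ can be written as*

$$z_\mu(x)=R\sum_{\nu=1}^5\Big(2\psi_{\mu\nu}\Big(\frac{\varphi_{\nu1}(x_1)+\varphi_{\nu2}(x_2)}2\Big)-1\Big), \tag{5}$$

*with continuous functions $\varphi_{\nu m},\psi_{\mu\nu}:[0,1]\to[0,1]$.*

*Proof* After a common affine rescaling, the inner functions in (F3) take values in $[0,1]$. The bounded linear operator $(\chi_\nu)_\nu\mapsto\sum_\nu\chi_\nu((\varphi_{\nu1}+\varphi_{\nu2})/2)$ maps $C[0,1]^5$ onto $C(Q)$. By the open mapping theorem, there is an integer $R\ge1$ such that each function of norm at most 1 has a preimage with all $\|\chi_\nu\|_\infty\le R$. Apply this to $z_\mu$ and put $\psi_{\mu\nu}:=(1+\chi_\nu/R)/2$. □

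The loops, the formula for $h$ and the integer $R$ are finite data independent of $\omega$. They can therefore be built into an algorithm.

### 4.2 The Network Associated with a Word

The network has one O/D pair with unit demand. It consists of $n$ *stages* in series, followed by one final arc. Stage $i$ has two parallel routes, an upper one with flow $u_i$ and a lower one with flow $1-u_i$. Every $u\in[0,1]^n$ is induced by a path flow.

Given arc costs $\tau$, let $\Delta_i$ be the cost of the upper route minus that of the lower route. A path is shortest exactly when it takes a cheapest route in each stage. So the equilibrium conditions are

$$u_i=[u_i-\Delta_i],\qquad i=1,\dots,n. \tag{6}$$

Under the cost $t$, each lower route will cost a constant $M$, and the upper route of stage $i$ will cost $M+F_i(u)$ for a rational affine function $F_i$. We first choose the $F_i$.

A *free stage* has $F_i=0$, and is declared to *read* one earlier stage. A *gate* has $F_i=u_i-A_i(u_1,\dots,u_{i-1})$ with $A_i$ affine. Call $u$ *consistent* if $u_i=[A_i(u)]$ at every gate; for $\Delta_i=F_i(u)$, this is just (6) at the gates. We choose all gates so that $A_i\le1$, and hence $F_i\ge0$, at consistent points.

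Gates can evaluate elementary functions. Indeed, for affine $a,b$ and a large integer $r$, one has $\max\{a,b\}=b+r[(a-b)/r]$ and $(a-b)/r\le1$ on the cube. By adding gates, we can thus make any elementary function of earlier flows agree with an affine function at consistent points. If its values lie in $[0,1]$, one more gate makes it the flow of a stage.

The stages are the following, in this order.

1. Two stages whose flows are denoted by $x=(x_1,x_2)$.
2. Ten free stages with flows $\alpha_{\nu m}$, where $\alpha_{\nu m}$ reads $x_m$.
3. Five gates with flows $s_\nu$, evaluating $(\alpha_{\nu1}+\alpha_{\nu2})/2$.
4. Twenty-five free stages with flows $\beta_{\mu\nu}$, where $\beta_{\mu\nu}$ reads $s_\nu$.
5. Further gates. With the abbreviations
$$z_\mu:=R\sum_{\nu=1}^5(2\beta_{\mu\nu}-1),\qquad y:=Y(x,z), \tag{7}$$
the last three have flows $o_1,o_2,u_n$ and evaluate $(h_1(y)+2)/4$, $(h_2(y)+2)/4$ and $[1-2h_1(y)]$, respectively.

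For the first two stages, put $F_m:=4o_m-2$. Thus $(F_1,F_2)=h(y)$ at consistent points.

We now realize these functions by a priority cost. Each route starts with a *basic* arc that belongs to no junction. Every major arc mentioned below is a new arc of cost zero.

If $u_j$, $j\ne i$, has coefficient $a\ne0$ in $F_i$, append to the upper route of stage $i$ a minor arc of cost $|a|v_{\ell'}$. Append its major arc $\ell'$ to the upper route of stage $j$ if $a>0$, and to the lower route if $a<0$. In both cases, the minor arc costs $au_j$ plus a constant.

If a free stage $i$ reads stage $j$, append to its upper route two minor arcs of cost $v_{\ell'}$, with one major arc on each route of stage $j$. Their costs add up to 1.

The basic arc of each lower route costs $M$. That of the upper route of stage $i$ has slope 1 for a gate and slope 0 otherwise, and its constant term makes the route cost $M+F_i(u)$. For a large integer $M$, all these constants are nonnegative. The final arc is a minor arc of cost $nMv_{\ell'}$, with $\ell'$ on the upper route of stage $n$.

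This defines the priority cost $t$. For $i\ge3$, every minor arc of stage $i$ has its major arc in an earlier stage.

In the next lemma, the constants in $O(\varepsilon)$ are computable from the network.

**Lemma 4.4** (two kinds of equilibria) *Let $u\in[0,1]^n$ have arc flow $v$, let $|\tau-t(v)|_\infty\le\varepsilon$, and define $y$ by (7).*

(i) *If (6) holds at all gates, then $(\Delta_1,\Delta_2)=h(y)+O(\varepsilon)$.*

(ii) *If (6) holds at all stages, then $\lambda(\tau)=nM+O(\varepsilon)$ when $x\in\partial Q$, and $\lambda(\tau)=2nM+O(\varepsilon)$ when $x\notin\partial Q$.*

*Proof* (i) Let $\bar u$ be the consistent point that agrees with $u$ outside the gates. At a gate, (6) gives $u_i=[A_i(u)+O(\varepsilon)]$, while $\bar u_i=[A_i(\bar u)]$. Since $[\cdot]$ is nonexpansive, induction on $i$ yields $u-\bar u=O(\varepsilon)$. Hence $\Delta_i=F_i(\bar u)+O(\varepsilon)$ for all $i$, which proves (i).

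(ii) The cheaper route of stage $i$ costs $M+\min\{0,F_i(\bar u)\}+O(\varepsilon)$. This is $M+O(\varepsilon)$ for gates and free stages. If $x\in\partial Q$, then $y\in\Omega$, so $h_1(y),h_2(y)>1/2$ and $\bar u_n=0$. If $x\notin\partial Q$, then $\Delta_1=\Delta_2=0$, so $h(y)=O(\varepsilon)$ and $\bar u_n=1+O(\varepsilon)$. In either case, the cheaper routes of the first two stages also cost $M+O(\varepsilon)$. The final arc adds $nM\bar u_n+O(\varepsilon)$. □

### 4.3 The Main Result

**Theorem 4.1** (stability encodes the word problem) *There is an algorithm that constructs, from a word $\omega$, an uncapacitated series-parallel network with one O/D pair and unit demand, a priority cost $t$ with $\Lambda(t)=\{1,2\}$, and rationals $C,\varepsilon_0>0$ with $C\varepsilon_0<1/2$, such that the following hold.*

(i) *If $\omega\ne1$ in $G$, then for every compatible cost map $\mathcal T$ with $\|\mathcal T-t\|\le\varepsilon_0$, the Hausdorff distance between $\Lambda(\mathcal T)$ and $\{1,2\}$ is at most $C\|\mathcal T-t\|$.*

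(ii) *If $\omega=1$ in $G$, there is a polynomial map $q$, compatible with $t$, whose components are nonnegative and nondecreasing in every variable on $B$, with the following property. For each $\delta>0$, the cost $t+\delta q$ has a unique equilibrium arc flow, and its travel time tends to 1 as $\delta\to0$.*

*In particular, $t$ is compatibly stable if and only if $\omega\ne1$.*

*Proof* We use the network of Sect. 4.2 and prove the assertions with $nM,2nM$ in place of $1,2$. Dividing all costs by $nM$, and decreasing $\varepsilon_0$ if necessary, then gives the statement.

Lemma 4.4 with $\varepsilon=0$ gives $\Lambda(t)\subset\{nM,2nM\}$. Any consistent point with $x=(0,0)$ is an equilibrium of the first kind. For one of the second kind, choose $z^*\in[0,1]^5$ with $h(z^*)=0$, and take a consistent point with $x=(1/2,1/2)$ and $\beta_{\mu\nu}=1/2+z^*_\mu/(10R)$. By (4) and (7), it has $y=z^*$, so it satisfies (6).

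(i) Put $\varepsilon:=\|\mathcal T-t\|$. By Lemma 4.4(ii), every element of $\Lambda(\mathcal T)$ is within $O(\varepsilon)$ of $nM$ or $2nM$. We must show that both cases occur. Choose $\varepsilon_0$ so that the error in Lemma 4.4(i) is at most $1/5$ whenever $\varepsilon\le2\varepsilon_0$.

Assume first that $\varepsilon\le2\varepsilon_0$, that $\mathcal T$ is single-valued, and that each $\mathcal T_\ell$ is strictly increasing in $v_\ell$. By compatibility, for $i\ge3$ the difference $\Delta_i$ is a continuous function of $u_1,\dots,u_i$ alone, strictly increasing in $u_i$. So (6) has a unique solution $u_i$ for each choice of $u_1,\dots,u_{i-1}$. By uniqueness and compactness, this solution is continuous in those variables.

Solving the stages $3,\dots,n$ in order gives a continuous map $x\mapsto u(x)$ on $Q$. Let $z(x)$ be given by (7), and let $\phi(x)$ be the value of $(\Delta_1,\Delta_2)$ at $u(x)$. Lemma 4.4(i) yields

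$$|\phi(x)-h(Y(x,z(x)))|\le1/5\qquad\text{for all } x\in Q.$$

Both components of $\phi$ are therefore positive on $\partial Q$. In particular, $u(0,0)$ is an equilibrium, with travel time $nM+O(\varepsilon)$. By Lemma 4.2(i), $\phi$ has a zero $x^*$, necessarily outside $\partial Q$. Then $u(x^*)$ is an equilibrium with travel time $2nM+O(\varepsilon)$.

Now let $\mathcal T$ be any compatible map with $\varepsilon\le\varepsilon_0$. The functions $\min\mathcal T_\ell$ are bounded and lower semicontinuous. For $\delta>0$, define

$$t^\delta_\ell(v):=\delta v_\ell+(2\delta)^{-|L|}\int_{[-\delta,\delta]^L}\min\mathcal T_\ell([v+\xi])\,d\xi,$$

where $[\cdot]$ acts on each coordinate. The map $t^\delta$ is continuous and compatible, each $t^\delta_\ell$ is strictly increasing in $v_\ell$, and $\|t^\delta-t\|\le\varepsilon+O(\delta)$. So for small $\delta$ it has equilibria of both kinds.

If $v^\delta\to v$ as $\delta\to0$, every cluster point of $t^\delta(v^\delta)$ lies in $\mathcal T(v)$, by upper semicontinuity and convexity. Condition (6) is closed. Hence cluster points of the two families of equilibria are equilibria for $\mathcal T$, with travel times $nM+O(\varepsilon)$ and $2nM+O(\varepsilon)$.

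(ii) Take $z$ from Lemma 4.2(ii) and write it in the form (5). Replace the $\varphi_{\nu m}$ and $\psi_{\mu\nu}$ by Bernstein polynomials of high degree, which again map $[0,1]$ into itself. The resulting map $\hat z$ is uniformly close to $z$, so we can ensure that

$$h(Y(x,\hat z(x)))\ne0\qquad\text{for all } x\in Q. \tag{8}$$

Assign the polynomial replacing $\varphi_{\nu m}$ to stage $\alpha_{\nu m}$, and the one replacing $\psi_{\mu\nu}$ to stage $\beta_{\mu\nu}$.

Let a free stage $i$ read stage $j$ and have polynomial $P$. Choose $r\ge\max\{1,\max_{[0,1]}|P'|\}$, and define $q$ on this stage by

- $q_\ell:=v_\ell$ on the upper basic arc and $q_\ell:=2r$ on the lower basic arc;
- $q_\ell:=r+rv_{\ell'}-P(v_{\ell'})$ on the minor arc whose major arc carries $u_j$;
- $q_\ell:=rv_{\ell'}$ on the minor arc whose major arc carries $1-u_j$.

Put $q_\ell:=0$ on all remaining arcs of the network. Then $q$ has the stated form. Under $t+\delta q$, this free stage has $\Delta_i=\delta(u_i-P(u_j))$, so (6) forces $u_i=P(u_j)$. The gates and the first two stages keep their costs.

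An equilibrium arc flow is therefore determined by $x$, and has $(\Delta_1,\Delta_2)=h(Y(x,\hat z(x)))$. By (8), $x\in\partial Q$. There both differences are positive, so $x=(0,0)$. This proves uniqueness, and Lemma 4.4(ii) shows that the travel time tends to $nM$. □

*Remark 4.1* The map $\phi$ in the proof sends $\partial Q$ into the positive quadrant, so its degree is zero for every word. Its zero is forced only because the free stages, under compatible costs, respond to $x$ by a continuous map of a disc. If the boundary of that disc is essential in the knot complement, the disc must meet the knot.

For a priority cost $t$, define the *removal radius* of the slow equilibria by

$$\varrho(t):=\inf\{\|\mathcal T-t\| \mid \mathcal T \text{ is compatible with } t,\ \max\Lambda(\mathcal T)\le3/2\}.$$

**Corollary 4.1** (algorithmic consequences) *Consider uncapacitated series-parallel networks with one O/D pair, unit demand and priority costs.*

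(i) *Compatible stability is undecidable. This remains true if only single-valued, only smooth, or only polynomial compatible approximations are admitted.*

(ii) *For no integer $m\ge1$ is there an algorithm that returns a rational number in $[\varrho(t),m\varrho(t)+\eta]$ for every given $t$ and rational $\eta>0$. This holds even if every arc cost is required to be strictly increasing in its own flow.*

(iii) *For $\omega=1$ and $t,\varepsilon_0$ as in Theorem 4.1, consider the least degree of a compatible polynomial cost within $\varepsilon_0$ of $t$ whose equilibrium travel times are all at most $3/2$. This degree is not bounded by any computable function of $\omega$.*

*Proof* (i) For each of these classes, Theorem 4.1 shows that stability is equivalent to $\omega\ne1$.

(ii) In Theorem 4.1, $\varrho(t)\ge\varepsilon_0$ if $\omega\ne1$, and $\varrho(t)=0$ if $\omega=1$. Put $\eta:=\varepsilon_0/(m+3)$ and $t'(v):=t(v)+\eta v$. The maps compatible with $t$ and $t'$ are the same, so $|\varrho(t')-\varrho(t)|\le\eta$. The output for $(t',\eta)$ would be at least $(m+2)\eta$ if $\omega\ne1$, and at most $(m+1)\eta$ if $\omega=1$. This would solve the word problem.

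(iii) The existence of such a cost with a given degree bound is a first-order sentence over the reals, hence decidable [20]. By Theorem 4.1(i), the sentence is false for every bound when $\omega\ne1$. A computable bound would again solve the word problem. □

## 5 Approximations of Networks with Arc Capacity Constraints

Theorem 4.1 concerns compatible approximations. We now show that, with capacities and several O/D pairs, undecidability holds for the class of all approximations. The reason is that flows on saturated paths are constrained by cost inequalities only, so the equilibrium conditions become underdetermined.

Let $\Sigma$ be the unit sphere of the $\ell_1$-norm in $\mathbb R^3$, triangulated as an octahedron. We use the following result of [3, Theorem 1.1(a)], in the form given in [9, Theorem 2.2].

(F4) No algorithm decides, for finite simplicial complexes $A\subset X$ with $\dim X=4$ and a simplicial map $f:A\to\Sigma$, whether $f$ has a continuous extension $X\to\Sigma$.

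Given such data, subdivide $X$ barycentrically and add an isolated vertex outside $A$. Extendability is unchanged. Now each simplex that meets $A$ meets it in one face, and $f$ maps each simplex of $A$ affinely into a face of $\Sigma$.

Let $V$ be the set of nonempty simplices of $X$, ordered by inclusion, and let $b_\sigma$ be the barycenter of $\sigma$. Via $x\mapsto\sum_\sigma x_\sigma b_\sigma$, identify $X$ with the probability vectors in $\mathbb R^V$ whose support is a chain. Put $\eta:=1/(4|V|)$ and

$$F(x):=\sum_{\sigma\in A}x_\sigma f(b_\sigma),\qquad I_\sigma(x):=\sum_{\sigma'\text{ incomparable with }\sigma}x_{\sigma'},$$

$$X_\eta:=\Big\{x\in\mathbb R^V_+ \;\Big|\; \tfrac12\le\sum_\sigma x_\sigma\le1,\ \ I_\sigma(x)\le\eta\text{ whenever }x_\sigma>0\Big\}.$$

Then $F=f$ on $A$, and $X_\eta$ is a compact set containing $X$.

**Lemma 5.1** (removal of zeros) *If $f$ extends over $X$, there is a continuous $g:\mathbb R^V\to\mathbb R^3$ such that $F+\delta g$ has no zero in $X_\eta$ for any $\delta>0$.*

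*Proof* For a point $\xi$ of $X$, let $a(\xi)$ be the sum of its barycentric coordinates at the vertices of $A$. If $a(\xi)>0$, let $r(\xi)\in A$ be obtained by keeping these coordinates and normalizing them. Rescaling these coordinates to total weight $\min\{1,5a(\xi)\}$, and the others to the complementary weight, defines a continuous self-map of $X$ that fixes $A$. Composing an extension of $f$ with it gives an extension $\bar f$ with $\bar f=f\circ r$ wherever $a\ge1/5$.

Let $x\in X_\eta$, and call $\sigma$ *heavy* if $x_\sigma>\eta$. The other simplices have total weight at most $1/4$, so the heavy ones have total weight at least $1/4$. By the definition of $X_\eta$, a heavy simplex is comparable with every simplex in the support of $x$. In particular, the heavy simplices form a chain, with largest element $\sigma^*$. Therefore

$$\pi(x):=\frac{\sum_\sigma\max\{0,x_\sigma-\eta\}\,b_\sigma}{\sum_\sigma\max\{0,x_\sigma-\eta\}}\in\sigma^*$$

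defines a continuous map $\pi:X_\eta\to X$. Put $g:=\bar f\circ\pi$ on $X_\eta$, and extend it by Tietze's theorem.

If $F(x)=0$, then $F(x)+\delta g(x)\ne0$. Otherwise the support of $x$ contains a simplex of $A$, so every heavy simplex meets $A$. Since simplices have at most five vertices, $a(\pi(x))\ge1/5$. Hence $g(x)\in f(\sigma^*\cap A)$. Choose $s\in\{-1,1\}^3$ with $\langle s,\cdot\rangle=1$ on $f(\sigma^*\cap A)$. It suffices to show that $\langle s,F(x)\rangle\ge0$.

If $\sigma^*\notin A$, every simplex of $A$ in the support of $x$ is a face of $\sigma^*$, so all terms of $\langle s,F(x)\rangle$ are nonnegative. If $\sigma^*\in A$, the heavy simplices contribute at least $1/4$ and the others at least $-1/4$. □

**Theorem 5.1** (undecidability for unrestricted approximations) *From $(X,A,f)$ one can construct a network with several O/D pairs, integer demands and capacities in $\{1,+\infty\}$, together with a rational affine cost $t$ that is nonnegative on feasible flows and has $\Lambda(t)=\{1,2\}$, such that the following hold.*

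(i) *If $f$ does not extend over $X$, then $t$ is stable.*

(ii) *If $f$ extends over $X$, there is a continuous map $q$ with $\Lambda(t+\delta q)=\{1\}$ for all $\delta>0$.*

*Consequently, stability is undecidable for capacitated networks with rational affine costs.*

*Proof* A *bottleneck pair* is an O/D pair with demand 2 that has a direct *bypass* arc of cost 1, and an arc of capacity 1 and cost 0 followed by parallel *branches*. No other arcs have finite capacity. The network is the disjoint union of the following parts.

1. A bottleneck pair with a branch for each $\sigma\in V$, with flow $x_\sigma$ and cost $1-\eta+I_\sigma(x)$.
2. Three *test pairs* $i=1,2,3$. Each has unit demand and two parallel arcs, with flows $y_i$ and $1-y_i$ and costs $2+F_i(x)$ and $2$.
3. Seven bottleneck pairs $r=1,\dots,7$, one for each function $\theta_r$ among $1/4-y_i$, $y_i-3/4$ and $1/2-\sum_\sigma x_\sigma$. The first branch has flow $a_r$ and cost 0. The second has cost $1+\theta_r+2\sum_{s=1}^7a_s$.
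4. The marked pair, with unit demand and two parallel arcs of costs $2$ and $3-2a_1$.

On feasible flows, $|F_i|\le1$ and $\theta_r\ge-3/4$, so all costs are nonnegative.

Consider an equilibrium for $t$. In part 3, each bypass is used and costs more than the path through the first branch. So each bottleneck there is saturated. If all $a_r=1$, the travel time is 1.

Otherwise some second branch is used, and comparison with its bypass gives $\theta_r+2\sum_sa_s\le0$. Then $\sum_sa_s\le3/8$, so all second branches are used and all $\theta_r\le0$. In this case the travel time is 2, and both arcs of every test pair are used. Comparison with the bypass of part 1 also gives $x\in X_\eta$.

Thus $\Lambda(t)\subset\{1,2\}$. This analysis did not use the costs of the test pairs.

Next let $\varepsilon:=\|\mathcal T-t\|<\eta/3$. For $x\in X$, consider two types of flows. Both have all bottlenecks saturated and branch flows $x$ in part 1.

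- In the first type, all $a_r=1$, the marked pair uses its second arc, and $y$ is arbitrary.
- In the second type, all $a_r=0$, the marked pair uses its first arc, and all $y_i=1/2$.

In each bottleneck pair, the bypass is the only unsaturated path. Under $t$, every other used path is cheaper than it by at least $\eta$. The arc used by the marked pair is cheaper than its alternative by 1. Each comparison involves at most three arcs. Hence, for every cost vector in $\mathcal T$ at such a flow, all equilibrium conditions hold except possibly those of the test pairs.

Fix $x\in X$ and solve (1) over the flows of the first type. This gives an equilibrium with travel time within $\varepsilon$ of 1.

For the flow of the second type, let $\Psi(x)\subset\mathbb R^3$ be the set of vectors of cost differences in the test pairs under $\mathcal T$. If $0\in\Psi(x)$, this flow is an equilibrium with travel time within $\varepsilon$ of 2. For $\mathcal T=t$ we have $\Psi=F$, which vanishes at the added vertex. Hence $\Lambda(t)=\{1,2\}$.

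(i) The map $\Psi$ is upper semicontinuous with compact convex values, all within $\ell_1$-distance $6\varepsilon<1/2$ of $F$. Suppose that $0\notin\Psi(x)$ for all $x\in X$. By Cellina's approximate selection theorem [1], every neighborhood of the graph of $\Psi$ contains the graph of a continuous map. Since that graph is compact, we obtain a continuous $\psi:X\to\mathbb R^3\setminus\{0\}$ with $|\psi-F|_1<1$.

On $A$, the segments from $\psi$ to $F=f$ avoid the origin. So $f$ is homotopic to the restriction of $\psi/|\psi|_1$, and it extends over $X$ by the homotopy extension property. This is a contradiction. Therefore $\Lambda(\mathcal T)$ has points within $\varepsilon$ of both 1 and 2, and (2) gives stability.

(ii) Let $q$ equal $g_i(x)$ on the first arc of test pair $i$, with $g$ from Lemma 5.1, and vanish elsewhere. An equilibrium for $t+\delta q$ with some $a_r<1$ would have $x\in X_\eta$ and use both arcs of every test pair. It would then satisfy $F(x)+\delta g(x)=0$, which is impossible. Since equilibria exist, $\Lambda(t+\delta q)=\{1\}$.

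The last assertion follows from (F4). □

## 6 Concluding Remarks

Outer-limit theorems such as those of [8] hold under very weak assumptions, but full convergence of equilibrium travel times behaves differently. For continuous, separable, nondecreasing costs, it is characterized by the firm equilibria. With priority junctions and compatible approximations, or with capacities, interacting costs and arbitrary approximations, no necessary and sufficient condition can be checked by an algorithm. This is so even for affine data and fixed demands.

Several cases remain open. Our networks have non-isolated equilibria, and we do not know whether survival of a single isolated equilibrium under compatible approximations is decidable. The proof of Theorem 4.1 uses the one-sided nature of priority junctions, so it does not cover networks in which all interactions are mutual, such as multiclass networks with separable costs. Finally, we have not treated approximations of flow-dependent demands, which create new dependencies between the stages.
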